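# On Typical Voting Ensembles of Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

The performances of the members of an ensemble confine the performance of its majority vote to a known interval, which is often wide. We determine where in this interval almost all ensembles lie. Draw the joint distribution of the members' errors uniformly among those with prescribed performances, each at least 1/2. With overwhelming probability, the majority vote of $n$ members then performs like an explicit weighted average of roughly its $\sqrt n$ best members. The error term has the optimal leading constant. For every $n$, changing on average at most nine votes per input turns the ensemble into one whose members either know the answer or toss a coin. Typically, a hierarchy of three-way votes gains nothing over a flat vote, and no weighted vote removes more than a fraction $1/3+o(1)$ of the best member's errors.

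**Keywords:** Ensembles, Majority Vote, Jury Theorems, Random Contingency Tables, Log-concavity.

## 1 Introduction

Matan (1996) found the best and the worst performance of a majority vote whose members have given performances. He cautioned that these extremes need not be typical, and observed that in practice a vote among three 90% classifiers changes little.

We ask what *is* typical. His bounds are the extremes of a linear function on a polytope, and we find the value of that function on almost all of the polytope's volume. One might expect a generic ensemble to behave like an independent one, whose majority is nearly perfect. It does not. Almost every large ensemble of 90% classifiers has a majority vote that performs at about 90%.

## 2 A Motivating Example

**Example 1 (Three members at 90%)** Matan's bounds allow any performance from 85% to 100%, and independent errors give 97.2%. Let us average over all possibilities.

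Put $\varepsilon=0.1$. Let $y$ be the probability that all three members err, and $x_{ij}$ the probability that exactly $i$ and $j$ err. These four nonnegative numbers determine the joint distribution. They are constrained only by $x_{12}+x_{13}\le\varepsilon-y$ and the two analogous inequalities. Choose them uniformly.

The density of $y$ is proportional to $(\varepsilon-y)^3$, so its mean is $\varepsilon/5$. Given $y$, the point $x/(\varepsilon-y)$ is uniform on a union of two tetrahedra. Their common base is spanned by the unit vectors, and their apexes are $0$ and $(\frac12,\frac12,\frac12)$. Their volumes are $\frac16$ and $\frac1{12}$, and their mean coordinate sums are $\frac34$ and $\frac98$, which gives $\frac78$ overall. The mean error of the majority is therefore $\varepsilon(\frac15+\frac45\cdot\frac78)=0.9\,\varepsilon$.

The average ensemble performs at exactly 91%. We will see that with many members even this gain disappears.

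## 3 Performance of typical majority ensembles

Let $h_1,\dots,h_n$, with $n\ge2$, be binary classifiers for a target $c$ under a fixed input distribution. The *performance* $g_i$ is the probability that $h_i=c$. We assume

$$\tfrac12\le g_1\le\dots\le g_n<1,\qquad \varepsilon_i=1-g_i .$$

The *error pattern* of an input is the vector $e\in\Omega=\{0,1\}^n$ with $e_i=[h_i\ne c]$, where brackets denote an indicator. We write $|e|=\sum e_i$, and $\bar e$ for the complementary pattern. The *table* of the ensemble is the distribution $p$ of $e$, and $p(f)=\sum_e p(e)f(e)$. The possible tables form the polytope

$$\mathcal P=\Big\{p\ge0:\ \sum_e p(e)=1,\quad \sum_e p(e)e_i=\varepsilon_i\ \text{ for all } i\Big\}.$$

**Throughout, $p$ is uniform on $\mathcal P$.** The symbols $E$ and $\Pr$ refer to this choice, and $\bar p=Ep$. The plain average of a function over a set $S$ is $\langle\cdot\rangle_S$.

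A *rule* maps the votes to $0$, $1$ or "unknown", and treats the two labels symmetrically. Whether it fails to output $c$ is then a function $f:\Omega\to\{0,1\}$, with $f(e)+f(\bar e)\ge1$. Its performance is $G=1-p(f)$. The rule is *monotone* if $f$ is nondecreasing and $f(0)=0$.

For any real function $f$ on $\Omega$, let $D_jf$ be its value with $e_j=1$ minus its value with $e_j=0$. Define

$$Q_i=\{e:\ e_j=0\text{ for all }j>i\},\qquad \omega_i=\langle D_if\rangle_{Q_{i-1}},\qquad \eta_i=i(i+1)2^{-i}.$$

For a monotone rule, $\omega_i$ is the probability that member $i$ decides the outcome when the members after it are right and those before it toss coins. Such a rule has two further parameters:

- $r$ is the least number of errors that can make it fail.
- $I$ is the maximum of $\mu(D_jf)$ over all $j$ and all product distributions $\mu$ in which every member, with at most one exception, errs with probability at most $1/2$.

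**Theorem 1** *For a monotone rule, let $\tau=1-\sum_i\omega_i\varepsilon_i$. Then, for all $t>0$,*

$$|EG-\tau|\le \frac I2+3\eta_r,\qquad \Pr\big(|G-EG|>3t\sqrt{\eta_r}\big)\le\exp(1-t). \tag{1}$$

*For the $k$-of-$n$ majority, which needs $k>n/2$ agreeing votes, $r=n-k+1$ and*

$$\tau=1-\sum_{i=r}^n\binom{i-1}{r-1}2^{1-i}(1-g_i),\qquad I\le\frac1{\sqrt{\pi(r-2)}}\quad(r\ge3). \tag{2}$$

The number $\tau$ is the performance under the *know-or-guess table* $q\in\mathcal P$, defined as follows. Draw $u$ uniformly from $[0,1]$. Member $i$ is right if $u\ge2\varepsilon_i$, and otherwise tosses its own fair coin.

The whole table $p$ is close to $q$. Let $W(p,q)$ be the least expected Hamming distance between two coupled patterns with distributions $p$ and $q$.

**Theorem 2** *For all $n$ and all performances, $E\,W(p,q)\le9$.*

Theorem 2 extends to members below 50% by negating their votes in both $p$ and $q$. The last theorem allows the rule to be chosen after seeing the table.

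**Theorem 3** *Let $n$ exceed an absolute constant, and fix a family of at most $\exp(2^{n/3})$ rules. With probability at least $1-\exp(-2^{n/3})$, every rule in the family satisfies*

$$1-G\ge\big(\tfrac23-2^{-n/8}\big)(1-g_n). \tag{3}$$

The family may contain all $2^{O(n^2)}$ weighted votes, together with all majority networks of a given polynomial size.

We use the Brunn–Minkowski inequality, Kantorovich duality, and the following tail bound (Lovász & Vempala 2007). A log-concave real random variable $V$ with standard deviation at most $\sigma$ satisfies

$$\Pr(|V-EV|>t\sigma)\le\exp(1-t). \tag{4}$$

Every linear function of $p$ is log-concave, since $\mathcal P$ is convex.

The first lemma shows that $\bar p$ is nearly the reciprocal of an affine function. Put $v(e)=(1,e)\in\mathbb R^{n+1}$, and let $\operatorname{rank}S$ be the dimension of the span of $v(S)$.

**Lemma 1** *There is a function $L(e)=a+\sum_jb_je_j$, with $a\ge0$ and $0\le b_1\le\dots\le b_n$, such that the variables $Y_e=L(e)p(e)$ satisfy:*

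*(a) $EY_e\le1$ and $E\,Y_eY_{e'}\le1+[e=e']$.*

*(b) $\sum_{e\in S}(1-EY_e)\le\operatorname{rank}S$ for every $S\subseteq\Omega$.*

*Moreover, $b_i=b_j$ if $g_i=g_j$, and $b_j=0$ if $g_j=1/2$.*

**Proof** Let $d_S=|S|-\operatorname{rank}S$, and let $T_S(x)$ be the $d_S$-dimensional volume of

$$\Big\{y\in\mathbb R_{\ge0}^S:\ \sum_{e\in S}y_ev(e)=x\Big\}.$$

If $d_S\ge1$, Brunn–Minkowski shows that $T_S^{1/d_S}$ is concave on the cone generated by $v(S)$. It is also homogeneous of degree one. Write $T=T_\Omega$ and $m=(1,\varepsilon_1,\dots,\varepsilon_n)$. Since $m$ is interior to the cone of $v(\Omega)$, the concave function $\log T$ has a supergradient $\lambda$ there:

$$T(x)\le T(m)\exp\big(\lambda\cdot(x-m)\big)\quad\text{for all }x. \tag{5}$$

Permuting and complementing bits induces linear maps of $\mathbb R^{n+1}$ that preserve $T$. By averaging, take the functional $\lambda$ invariant under those maps that fix $m$. Set $L(e)=\lambda\cdot v(e)$. This gives the last sentence of the lemma.

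- *(Order)* Apply (5) to the image of $m$ under complementing bit $j$, and under swapping bits $i$ and $j$. We get $b_j(1-2\varepsilon_j)\ge0$ and $(b_j-b_i)(\varepsilon_i-\varepsilon_j)\ge0$. Invariance settles the ties. Finally, $T(m+v(0))\ge T(m)$ gives $a\ge0$.

- *(Part a)* For $t\in\mathbb R^\Omega_{\ge0}$, the set $\{p\in\mathcal P:p\ge t\}$ has volume $T(m-\sum t_ev(e))$, by translation. By (5),
$$\Pr(p\ge t)\le\exp\Big(-\sum_e t_eL(e)\Big).$$
Integrating over one or two coordinates of $t$ gives (a).

- *(Part b)* We must show $\sum_SEY_e\ge d_S$, so assume $d_S\ge1$. Let $x=\sum_{e\in S}p(e)v(e)$ and $\bar x=Ex$. Then $\lambda\cdot\bar x=\sum_SEY_e$.

  Compute $T(m)$ by Fubini's theorem, fixing the entries outside $S$. These range over the nonnegative points of an affine space, and the slice over each has volume $T_S(x)$. Replacing $m$ by $m+t\bar x$, with $t>0$, leaves that affine space unchanged, because $\bar x$ lies in the span of $v(S)$. Hence
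$$\frac{T(m+t\bar x)}{T(m)}\ge E\,\frac{T_S(x+t\bar x)}{T_S(x)}.$$
Put $\phi=T_S^{1/d_S}$. Concavity and homogeneity give $\phi(x+t\bar x)\ge\phi(x)+t\phi(\bar x)\ge\phi(x)+tE\phi(x)$. By Jensen's inequality, the right side above is at least
$$E\Big(1+\frac{tE\phi(x)}{\phi(x)}\Big)^{d_S}\ge(1+t)^{d_S}.$$
So (5) gives $t\,\lambda\cdot\bar x\ge d_S\log(1+t)$. Let $t\to0$. ∎

We now split the nonzero patterns into *layers* $F_i=Q_i\setminus Q_{i-1}$, according to the best member that errs. The layer $F_i$ is a cube with free bits $e_1,\dots,e_{i-1}$, and its rank is $i$. Let $\pi_i=\bar p(F_i)$, let $\bar p_i$ be $\bar p$ conditioned on $F_i$, and let $\nu=p-\bar p$.

Fix $i\ge7$, so that $\eta_i<1/2$. Then $a+b_i>0$, since otherwise $L$ would vanish on $F_i$, contradicting Lemma 1(b). On $F_i$ put

$$z=1/L,\qquad Z=\sum_{F_i}z,\qquad w=z/Z .$$

**Lemma 2** *For $i\ge7$:*

*(a) $\max w\le(i+1)2^{-i}$ and $(1-\eta_i)Z\le\pi_i\le Z$.*

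*(b) Let $\varphi$ have average zero on $F_i$. Suppose $|\mu(D_j\varphi)|\le\kappa$ for all $j<i$ and all product distributions $\mu$ on $F_i$ whose free bits have means at most $1/2$. Then*

$$|\bar p_i(\varphi)|\le\kappa/2+\eta_i\big(\max_{F_i}\varphi-\min_{F_i}\varphi\big).$$

*(c) Let $K$ be a symmetric matrix on $F_i$ with nonnegative entries and diagonal entries at most $K_0$. Then*

$$E\sum_{e,e'\in F_i}K(e,e')\nu(e)\nu(e')\le\big(2\eta_i\|Kw\|_\infty+5K_02^{-i}\big)Z^2.$$

**Proof** All averages are over $F_i$.

- *(Part a)* Since $b_j\le b_i$ for $j<i$, we have $\langle L\rangle\le\frac{i+1}2\min L$. Jensen's inequality gives $Z\ge2^{i-1}/\langle L\rangle$, and the bound on $w$ follows. By Lemma 1,
$$\bar p\le z,\qquad \sum_{F_i}(z-\bar p)\le i\max z\le\eta_iZ. \tag{6}$$

- *(Part b)* By (6), $\bar p_i$ and $w$ are within $\eta_i$ in total variation. It remains to show $|w(\varphi)|\le\kappa/2$.

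  The identity $1/L=\int_0^\infty\exp(-sL)\,ds$ writes $w$ as a mixture of product distributions with means $t_j=1/(1+\exp(sb_j))\le1/2$. Moving these means to $1/2$ one at a time changes the expectation of $\varphi$ by at most $\kappa\sum_j(\frac12-t_j)$. Therefore
$$|w(\varphi)|\le\frac\kappa2\sum_{j<i}\big(w(e_j=0)-w(e_j=1)\big)=\frac\kappa2\sum_{e\in F_i}w(e)\sum_{j<i:\,e_j=1}\frac{b_j}{L(e)-b_j}.$$
The equality pairs each pattern having $e_j=1$ with its neighbor having $e_j=0$. Each denominator is positive, and is at least $\sum_{l<i}b_le_l$ because $b_j\le b_i$. So the inner sum is at most 1.

- *(Part c)* Switching on a free bit at most doubles $L$, so $\langle L^{-2}\rangle\le5\langle e_jL^{-2}\rangle$. Multiply by $b_j/2$, sum over $j<i$, and add $(a+b_i)\langle L^{-2}\rangle$. This gives $\langle L\rangle\langle L^{-2}\rangle\le\frac52\langle L^{-1}\rangle$. Since $1/\langle L\rangle\le\langle L^{-1}\rangle$, we obtain $\sum z^2\le5\cdot2^{-i}Z^2$.

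  By Lemma 1(a), the expectation in (c) is at most
$$\sum_{e,e'}K(e,e')\big(z(e)z(e')-\bar p(e)\bar p(e')\big)+K_0\sum z^2 .$$
By (6), the first sum is at most $2\sum_e(z-\bar p)(e)\,(Kz)(e)\le2\eta_iZ^2\|Kw\|_\infty$. ∎

The next lemma removes the need to know the masses $\pi_i$.

**Lemma 3** *For $f:\Omega\to\mathbb R$, put $\tilde f(e)=f(e)-f(0)-\sum_j\omega_je_j$. Then $\tilde f$ has average zero on every layer, and*

$$q(f)=f(0)+\sum_j\omega_j\varepsilon_j,\qquad p(f)-q(f)=\sum_{i=1}^n\sum_{e\in F_i}p(e)\tilde f(e). \tag{7}$$

**Proof** We have $\omega_j=2(\langle f\rangle_{Q_j}-\langle f\rangle_{Q_{j-1}})$. By telescoping, $\tilde f$ has average zero on every $Q_i$, hence on every $F_i$. The table $q$ is a mixture of the uniform distributions on $Q_0,\dots,Q_n$, so $q(\tilde f)=0$. Finally, $p$ and $q$ agree on the affine function $f-\tilde f$. ∎

**Proof of Theorem 1** By (7), $\tau=1-q(f)\in[0,1]$. If $r\le6$, then $\eta_r>1/2$ and (1) is trivial. Let $r\ge7$, so that $\eta_i\le\eta_r$ for $i\ge r$. Both $f$ and $\tilde f$ vanish on $Q_{r-1}$, so only the layers $i\ge r$ matter.

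- *(Mean)* Let $\mu$ be as in Lemma 2(b). Both $\mu(D_jf)$ and $\omega_j$ lie in $[0,I]$, with member $i$ as the permitted exception in $\mu$. Thus $|\mu(D_j\tilde f)|\le I$. Also $\sum\omega_j=2\langle f\rangle_\Omega\le2$, so $-2\le\tilde f\le1$. Lemma 2(b) gives $|\bar p_i(\tilde f)|\le I/2+3\eta_r$. Sum with weights $\pi_i$ and use (7).

- *(Concentration)* Apply Lemma 2(c) with $K(e,e')=f(e)f(e')$. Since $Z\le2\pi_i$, the variance of $\sum_{F_i}pf$ is at most $(2\eta_i+5\cdot2^{-i})Z^2\le9\eta_i\pi_i^2$. Standard deviations are subadditive, so that of $G$ is at most $3\sqrt{\eta_r}$. Apply (4).

- *($k$-of-$n$)* Here $D_jf=1$ exactly when $r-1$ of the other members err. This gives the weights in (2). By multilinearity, the maximum defining $I$ is attained with ordinary error probabilities in $\{0,\frac12\}$ and the exceptional one in $\{0,1\}$. So $I$ is at most the largest value of $\binom ls2^{-l}$ with $s\in\{r-2,r-1\}$. For fixed $s$ the maximum is at $l=2s$, where it is at most $1/\sqrt{\pi s}$. ∎

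**Proof of Theorem 2** By Kantorovich duality, $W(p,q)$ is the maximum of $p(f)-q(f)$ over functions with $|D_jf|\le1$ for all $j$. For these, $|D_j\tilde f|\le2$. By (7), it suffices to prove for each $i$ that

$$E\max_f\sum_{F_i}p\tilde f\le9\pi_i. \tag{8}$$

- *(Small layers)* The mean distance from a point of $F_i$ to a uniform point of $F_i$ is $(i-1)/2$. Since $\tilde f$ has average zero, $|\tilde f|\le i-1$ on $F_i$. This proves (8) for $i\le10$.

- *(Large layers)* Let $i\ge11$ and $d=i-1$. Lemma 2(b) gives $|\bar p_i(\tilde f)|\le1+2d\eta_i$.

  To handle $\nu$, expand $\tilde f$ on $F_i$ as $\sum_A\gamma_A\chi_A$, where $A\subseteq\{1,\dots,d\}$ and $\chi_A(e)=\prod_{j\in A}(-1)^{e_j}$. We have $\gamma_\emptyset=0$ and $\sum_{A\ni j}\gamma_A^2=\langle(D_j\tilde f/2)^2\rangle_{F_i}\le1$. Hence $\sum_A(|A|+1)\gamma_A^2\le2d$. By Cauchy–Schwarz,
$$\Big(\sum_{F_i}\nu\tilde f\Big)^2\le2d\sum_{e,e'\in F_i}K(e,e')\nu(e)\nu(e'),\qquad K(e,e')=\sum_A\frac{\chi_A(e)\chi_A(e')}{|A|+1}. \tag{9}$$
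The right side does not depend on $f$. For patterns at distance $h$,
$$K(e,e')=\int_0^1(1+s)^{d-h}(1-s)^h\,ds\ge0 .$$
The rows of $K$ sum to $2^d$, and its diagonal is at most $2^i/i$. By Lemma 2(a) and (c), the right side of (9) has mean at most
$$2d\big((i+1)\eta_i+5/i\big)Z^2\le(10+2i^2\eta_i)Z^2.$$
The left side of (8) is therefore at most
$$\pi_i\Big(1+2(i-1)\eta_i+\frac{\sqrt{10+2i^2\eta_i}}{1-\eta_i}\Big).$$
The factor in parentheses decreases for $i\ge11$ and is below 8 at $i=11$. ∎

**Proof of Theorem 3** Take $z$ and $Z$ from the layer $F_n$, so that $Z\ge\pi_n=\varepsilon_n$. Define

$$y(e)=\frac1{\max(L(e),L(\bar e))},\qquad R=\sum_{F_n}y .$$

Since $y(e)=y(\bar e)$ and $y\le z$ on $F_n$, we have $R\le Z$ and $\max y\le(n+1)2^{-n}Z$.

- *(Comparing $R$ with $Z$)* Put $M=\langle L\rangle_\Omega$, $\beta_j=b_j/(2M)$ and $\beta=\beta_n$. Then $\sum\beta_j\le1$ and $L=M(1-X)$, where $X=\sum_j\beta_j(1-2e_j)$. Thus $y=1/(M(1+|X|))$. Since $\langle X^2\rangle_{F_n}=\sum\beta_j^2\le\beta$, Jensen's inequality gives
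$$\frac{MR}{2^{n-1}}\ge\frac1{1+\sqrt\beta}.$$
On $F_n$, the function $X'=X+\beta$ is symmetrically distributed, with $|X'|\le1-\beta$ and $\langle X'^2\rangle_{F_n}\le\beta(1-\beta)$. Hence
$$\frac{MZ}{2^{n-1}}=\frac1{1+\beta}\Big(1+\Big\langle\frac{X'^2}{(1+\beta)^2-X'^2}\Big\rangle_{F_n}\Big)\le\frac{5-\beta}{4(1+\beta)}.$$
With $s=\sqrt\beta$, we have $6(1+s^2)-(1+s)(5-s^2)=1-5s+7s^2+s^3>0$. It follows that $R\ge\frac23Z$.

- *(A single rule)* The rule fails on some set $B$ containing exactly one pattern from each pair $\{e,\bar e\}$. Since $yL\le1$, its error is at least $V=\sum_{e\in B}y(e)Y_e$. Note that $\sum_By=R$. Lemma 1 gives
$$0\le R-EV\le(n+1)\max y,\qquad EV^2\le R^2+R\max y .$$
So $EV\ge(\frac23-(n+1)^22^{-n})Z$, and the variance of $V$ is at most $(2n+3)R\max y\le4(n+1)^22^{-n}Z^2$.

- *(All rules)* Apply (4) with $t=1+2\cdot2^{n/3}$. Except with probability $\exp(-2\cdot2^{n/3})$, we have $V\ge(\frac23-O(n2^{-n/6}))Z$. A union bound over the family gives (3). ∎

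## 4 Examples & Ramifications

**Example 2 (Simple majority)** Let $n=2N+1$ and $k=N+1$. The weights

$$\omega_{n-j}=\binom{2N-j}{N}2^{-(2N-j)},\qquad j=0,\dots,N,$$

form the distribution of the number of matches left in Banach's matchbox problem. Its mean is $n\binom{2N}N4^{-N}-1<\sqrt n$ (Feller 1968). By Theorem 1, with probability tending to one,

$$\Big|G-\sum_{j=0}^N\omega_{n-j}\,g_{n-j}\Big|\le\frac{1+o(1)}{\sqrt{2\pi n}}, \tag{10}$$

uniformly in the performances. Two consequences follow.

- The typical majority tracks the top of the ensemble. If the performances are evenly spread between 50% and 90%, Matan's bounds tend to 40% and 100%. The average member performs at about 70%, and the typical majority tends to 90%.
- Weak members cost almost nothing. Lowering all but the best $n^{0.6}$ members to 50% changes the typical performance by $o(1)$.

**Example 3 (Equal performances)** Fix $g\in(\frac12,1)$ and $\varepsilon=1-g$, and let all $g_i=g$. For simple majority with $n$ odd, $\tau=g$. We show that

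$$EG=g+(1-g)\sqrt{\frac2{\pi n}}+O(1/n). \tag{11}$$

Taking $g$ near $1/2$, it follows that neither the factor $1/2$ in (1) nor the constant in (10) can be lowered.

Here $L=a+b|e|$, and Lemma 1(b) gives $a+nb\varepsilon\ge2^n-n-1$. If $a\ge b$, then $\bar p(e)\le1/a=O(n2^{-n})$ for every $e$. Binomial concentration would then force $\varepsilon=\bar p(|e|)/n\to1/2$. So $\alpha=a/b<1$ for large $n$.

For $e\ne0$ we have $b\,\bar p(e)=EY_e/(\alpha+|e|)$. Lemma 1(b) lets us replace $EY_e$ by 1 in the following sums:

$$b2^{-n}\varepsilon=\Big\langle\frac{[e\ne0]\,|e|}{n(\alpha+|e|)}\Big\rangle_\Omega+O(n2^{-n})=\frac{1+O(1/n)}n,$$

$$b2^{-n}\bar p(f)=\Big\langle\frac{[\,|e|>n/2\,]}{\alpha+|e|}\Big\rangle_\Omega+O(n2^{-n})=\frac{1-\sqrt{2/(\pi n)}+O(1/n)}n.$$

Terms with $e=0$ are read as zero. The second line expands $1/(\alpha+|e|)$ about $|e|=n/2$ and uses $\langle(|e|-n/2)_+\rangle_\Omega=\sqrt{n/(8\pi)}+O(1)$. Dividing the two lines gives (11).

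The same calculation gives $\bar p(0)\to2g-1$. A constant share of the mass sits on the single pattern in which every member is right.

**Example 4 (Hierarchical structures)** Matan showed that a hierarchy of three-way votes can beat every flat vote in the best case. This advantage is not typical.

Place $n=3^d$ members, in any order, at the leaves of a complete ternary tree of majority gates. Then $r=2^d$. A member decides the outcome exactly when the other two inputs disagree at each of the $d$ gates above it. Under the distributions defining $I$, these events are independent. A subtree without the exceptional member errs with probability at most $1/2$, so all but one of the events have probability at most $1/2$. Hence $I\le2^{1-d}\le2n^{-0.63}$.

The weights $\omega_i$ sum to 1, and each is at most $I$. The best $n^{0.6}$ members thus receive total weight $o(1)$ in the hierarchy, against $1-o(1)$ in the flat vote. By Theorem 1, the hierarchy typically exceeds the flat vote by at most $o(1)$.

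It can be much worse. If those members perform at 99% and the rest at 60%, the flat vote tends to 99% and the hierarchy to 60%.

**Example 5 (Five experts)** A constant-factor gain over the best member is possible. Give five members error $\varepsilon$ and all others error $1/2$. Let $n\to\infty$ and $\varepsilon\to0$.

Now $L=a+bj$, where $j$ counts the errors among the five. Lemma 1 gives $a(1-5\varepsilon)\le2^{n-5}$ and $(a+5b)\varepsilon\ge2^{n-1}-n$, so $a/b\to0$. By Lemma 1(b), the mean probability of exactly $j\ge1$ errors is asymptotically proportional to $\binom5j/j$. For the majority of the five experts,

$$\frac{1-EG}{\varepsilon}\to\frac{10/3+5/4+1/5}{31/5}=\frac{287}{372}\approx0.77 .$$

The best constant in Theorem 3 therefore lies between $2/3$ and $287/372$.

## 5 Related work

The extreme probabilities that $k$ of $n$ events occur go back to Rüger (1978), and were obtained for voting by Matan (1996). Kuncheva et al. (2003) relate these limits to pairwise dependence and enumerate small tables. More recent bounds use additional information, such as disagreement rates (Theisen et al. 2023). These bounds hold for every ensemble in a class, and do not say how performance is distributed within the class.

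The closest mathematics concerns random contingency tables. Barvinok (2010) showed that random two-way tables with smooth margins concentrate around a typical table, defined by an optimization problem. Dittmer, Lyu & Pak (2020) proved a phase transition in which a few entries become large.

Barvinok & Hartigan (2010) represent a uniform point of a polytope by conditioned exponential variables whose rates are linear in the constraint vectors. Gamboa & Venker (2025) derive limit theorems from such a representation. The idea that $\bar p$ should resemble $1/L$ belongs to this line of work. Barvinok and Hartigan's Gaussian approximation requires that no cell dominate, whereas one does in Example 3. Lemma 1 takes its rates from the volume function and needs no such condition. This lets us treat all margins at once and give the answer explicitly in terms of them.

With a single energy constraint, reciprocal weights and a macroscopically occupied ground state are known for random quantum states (Fine 2009; Müller, Gross & Eisert 2011). This is the analogue of the heavy cell in Example 3. To our knowledge, the nested structure produced by $n$ unequal constraints, the dimension-free bound of Theorem 2, and the voting results are new. The table $q$ itself is a familiar kind of model, namely a Guttman (1944) scale with guessing. Here it is derived from the geometry of $\mathcal P$.

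## 6 Discussion

Volume favors tables that spread their mass over many cells, and almost all cells are near ties. A typical ensemble therefore spends as much of the domain as it can on guessing. Its members earn their performances on nested sets of inputs, and a vote has little left to correct.

"Typical" depends on the measure. Ours counts each joint distribution once. Choosing each member's errors independently on a large domain would instead concentrate on the independent table. Still, the tail bound in (1) is strong enough that (10) holds under every prior whose density relative to the uniform one is at most $\exp(2^{n/5})$.

We do not claim that trained ensembles are uniform samples. The results provide a baseline for observations such as Matan's, or Kohli's (2026) finding that a panel of nine language models did not meaningfully beat its best member. Large majority votes that beat their best member by a fixed margin occupy a doubly exponentially small part of $\mathcal P$.

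We have not determined the best constants in Theorems 2 and 3. The typical ensemble with prescribed agreement rates is also left open.
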